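\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\Dm}{\Delta_{\min}}
\newcommand{\hb}{\bar h}
\newcommand{\gb}{\bar g}

\title{Noisy Simulated Annealing without a Critical Depth:\\ Sharp Regret for Every Cooling Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider simulated annealing (SA) with the schedule $\gamma/\log(t+1)$ on a finite connected graph, when each iteration yields one noisy sample. Shah bounded the regret over $n$ rounds by $\mathcal O(n^{1-\Dm/2\gamma})$, where $\Dm$ is the smallest gap, provided that $\gamma$ exceeds a multiple of the critical depth. We start each running average with $m$ fictitious zero losses, where $\log n\ll m\le n^{o(1)}$, and show that no condition on $\gamma$ and no forced exploration are then needed. For $\gamma\ge\Dm$ the regret is $n^{1-\Dm/\gamma+o(1)}$. If $\gamma>\Dm$ and $m\gg\log^7n$, it is asymptotic to the regret of exact samples from the noiseless Gibbs measures, including the constant. For $\gamma<\Dm$ it is asymptotic to an explicit multiple of $m$. None of these expressions involves the critical depth, and the condition $m\gg\log n$ cannot be weakened in general.
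\end{abstract}

\section{Introduction}
Let $\A$ be a finite set of solutions, or arms. We wish to solve
\[
\min_{a\in\A}\ \mu_a,\qquad \mu_a:=\EX_\omega f(a,\omega),
\]
using only samples of $f(a,\omega)$. The arms are the vertices of a graph. In round $t$ a learner draws one sample at its current arm $a_t$, and then stays or moves to a neighbour.

We measure performance as in the bandit literature. Let $a^*$ be the optimal arm, $\mu^*=\mu_{a^*}$, $\Delta_a=\mu_a-\mu^*$ and $\Dm=\min_{a\ne a^*}\Delta_a$. If $N_a(n)$ counts the pulls of $a$ in the first $n$ rounds, the regret is
\[
R_n=\sum_{a}\Delta_a\,\EX N_a(n).
\]

SA at temperature $T_t=\gamma/\log(t+1)$ tries to follow the Gibbs measure, which gives arm $a$ a mass of order $t^{-\Delta_a/\gamma}$. Small regret therefore calls for small $\gamma$. However, even with exact observations, SA can be trapped forever when $\gamma$ is below the critical depth $\gamma^*$, the depth of the deepest non-global local minimum. In this paper we show that a change in the initialization of the running averages removes this obstruction, and we determine the resulting regret.

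\subsection{Related Literature and Contributions}
SA is due to \cite{kirk}. Hajek \cite{hajek} proved that the logarithmic schedule converges if and only if $\gamma\ge\gamma^*$, and \cite{holley} related $\gamma^*$ to the spectral gap. Two ideas from that period appear in our proofs. One is the balance of flows across cuts, used by Connors and Kumar \cite{connors}. The other is the analysis of chains whose transition probabilities are known only in order of magnitude, as in Tsitsiklis \cite{tsi}.

For noisy observations, \cite{gelfand,gutjahr,bout} prove convergence when the accuracy of each evaluation grows with time, and \cite{bout} gives rates. Almost sure convergence of two noisy variants is shown in \cite{prudius}, and \cite{nguyen} bounds the sample complexity under convexity-type assumptions. The closest work is Shah \cite{shah}, who uses one sample per round, running averages, and forced moves of vanishing probability. His main theorem and the lemma preceding it \cite[Section 4.3]{shah} state that
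\begin{equation}\label{old}
R_n=\mathcal O\big(n^{1-\Dm/2\gamma}\big),\qquad \PP(a_n\ne a^*)=\mathcal O\big(n^{-\Dm/2\gamma}\big).
\end{equation}
The hypotheses imply $\gamma>(d+4)\gamma^*$, where $d$ is a diameter-type parameter of the graph, and the regret bound is meaningful for $\Dm<2\gamma$. We know of no better published regret bound for SA in this setting.

Optimistic initial values are a standard device in reinforcement learning \cite{sutton,evendar}. Penalizing visited states is the principle of the Wang--Landau method \cite{wang}, which \cite{liang} combines with annealing to allow square-root cooling. Choi \cite{choi} reduces the critical depth by compressing the landscape above a threshold. The results of \cite{liang,choi} assume exact evaluations and do not concern regret. Outside annealing, \cite{zhang} obtains regret $\mathcal O(|\A|\log n/\Dm)$ by planning shortest paths on a known graph, and \cite{chak} studies explore-then-commit walks on changing graphs. Our subject is the Metropolis dynamics, and we do not claim to improve the bound of \cite{zhang} for planning algorithms.

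\textit{Contributions.} We keep the proposals, the schedule and the single sample per round of \cite{shah}. We drop the forced moves and give each running average $m$ fictitious zero losses.
\begin{enumerate}
\item[(i)] In Section 3 we prove (Theorem \ref{main}) that on every connected graph, for every $\gamma>0$ and $\log n\ll m\le n^{o(1)}$,
\[
R_n=n^{1-\Dm/\gamma+o(1)}\quad(\gamma\ge\Dm),\qquad
R_n\sim m\sum_{a\ne a^*}\frac{(\mu^*+\gamma)\Delta_a}{\Delta_a-\gamma}\quad(\gamma<\Dm).
\]
Also $\PP(a_n\ne a^*)\le n^{-\min(\Dm/\gamma,1)+o(1)}$. Compared with (\ref{old}), the condition on $\gamma$ disappears, $\Dm/2\gamma$ becomes $\Dm/\gamma$, and the regret estimates are two-sided.
\item[(ii)] For $\gamma>\Dm$ and $m\gg\log^7n$, the same theorem shows that $R_n$ is asymptotic to the regret of the Gibbs measures. This is an exact form of the thesis of \cite{shah} that these measures govern the regret. It holds even for $\gamma<\gamma^*$.
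\item[(iii)] In Section 2.2 we show that no choice $m=\mathcal O(\log n)$ works on all graphs. In Section 4 we show that a graph-dependent multiple of $\log n$ gives logarithmic regret at every horizon, if a lower bound on $\Dm$ is known.
\end{enumerate}

\textbf{Notation.} The recurring symbols are listed in the Appendix.

\section{Problem Formulation and the Algorithm}
The problem is specified by the following data.
\begin{itemize}
\item An undirected graph on $\A$ without loops, with $|\A|=k\ge2$.
\item Edge weights $g(x,y)$, scaled so that $g(x,y)\ge1$ on every edge. We put $g(x)=\sum_yg(x,y)$ and $\gb=\max_xg(x)$.
\item For each arm, an i.i.d.\ sequence of losses whose $s$-th term is revealed by the $s$-th pull. The sequences are independent.
\item The inverse temperature $\beta_t=1/T_t=\gamma^{-1}\log(t+1)$, where $\gamma>0$.
\end{itemize}
The Gibbs measure at time $t$ is $\pi_a(t)=g(a)e^{-\beta_t\mu_a}/\sum_xg(x)e^{-\beta_t\mu_x}$.

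\medskip\noindent\textbf{Assumptions.}
\begin{enumerate}
\item[(i)] The means lie in $[0,1]$ and the optimal arm is unique.
\item[(ii)] The graph is connected and $g(x,y)=g(y,x)$.
\item[(iii)] A loss $X$ of arm $a$ satisfies $\EX e^{\theta(X-\mu_a)}\le e^{\theta^2\sigma^2/2}$ for all real $\theta$. The noiseless case $\sigma=0$ is allowed.
\end{enumerate}

\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{Algorithm 1: SA with optimistic running averages.}\\
\textbf{Input:} horizon $n$, cooling constant $\gamma$, prior weight $m\ge1$, initial arm $a_1$.\\
For $t=1,\dots,n$:\\
\textbf{(a)} Pull $a_t$ once and update its height. The height of any arm $a$ is
\[
h_a(t)=\frac{\text{sum of the losses observed at $a$ in rounds }1,\dots,t}{N_a(t)+m}.
\]
\textbf{(b)} With $x=a_t$, set $a_{t+1}$ equal to the neighbour $y$ with probability
\[
p_t(x,y)=\frac{g(x,y)}{g(x)}\exp\big(-\beta_t(h_y(t)-h_x(t))^+\big),
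\]
and equal to $x$ with the remaining probability.}}

\medskip
A round needs only the records of the current arm and of one proposed neighbour. Our asymptotic statements are for a fixed instance and a fixed $\gamma$, with $m=m_n$ satisfying
\begin{equation}\label{growth}
m/\log n\to\infty,\qquad m=n^{o(1)}.
\end{equation}

\subsection{An asymptotic picture}
This subsection is heuristic, and the proofs use only its two definitions. Without noise, the height of $a$ after $s$ pulls is
\[
\phi_a(s)=\frac{\mu_a s}{s+m}.
\]
The landscape thus starts flat and rises where the walk goes. In equilibrium, an arm of height $h$ is pulled at rate about $t^{-(h-\mu^*)/\gamma}$. This rate is summable once $h>\mu^*+\gamma$, so the arm then stops rising. One expects the heights to settle at
\[
H_a=\min(\mu_a,\ \mu^*+\gamma).
\]
The critical depth of $H$ is at most $(\gamma-\Dm)^+$, which is less than $\gamma$ whatever $\gamma^*$ is. The difficulty is that equilibrium cannot be assumed while the walk is building its own landscape. We will use instead a fact that holds along every trajectory: the numbers of exits from a set and of entries into it differ by at most one.

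\subsection{Failure of a small prior weight}
The first condition in (\ref{growth}) is necessary if $m$ is to be chosen independently of the graph.

\begin{prop}\label{fail}
Let $\gamma<1$ and $A,\delta>0$. There is a noiseless instance with $\Dm=(1-\gamma)/2$ on which $R_n\ge n^{1-\delta}$ whenever $n$ is large and $m\le A\log n$.
\end{prop}
\begin{proof}
Take a star with unit weights and start at its centre. The centre has loss $1$, one leaf has loss $0$, and the other $k-2$ leaves have loss $\theta=(1-\gamma)/2$. Choose an integer $j$ such that $s:=(\frac j{j+1}-\theta)/\gamma>1$. Realize the acceptance decisions with independent uniform variables $\xi_t$, accepting when $\xi_t$ is at most the Metropolis factor.

Suppose that the first $\lceil jm\rceil$ proposals from the centre all miss $a^*$, and that $\xi_t>(t+1)^{-s}$ for all $t$. If the centre is pulled for the $\lceil jm\rceil$-th time, its height is at least $j/(j+1)$. The walk then moves to a suboptimal leaf, and all later proposals are rejected. So $a^*$ is never visited, and
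\[
R_n\ge\theta n\Big(1-\frac1{k-1}\Big)^{\lceil jm\rceil}\prod_{t\ge1}\big(1-(t+1)^{-s}\big).
\]
The product is positive, and the claim follows by taking $k$ large.
\end{proof}

\section{Noisy Simulated Annealing}
Sections 3.1 and 3.2 are non-asymptotic. Fix $n\ge2$ and a resolution $\epsilon\in(0,1/4]$, which is not an input of the algorithm. Put
\begin{gather*}
L=\log(n+1),\qquad D=k(10+6\gamma),\qquad \eta=k(D+2)\epsilon,\\
B=\frac{2kL}{\epsilon},\qquad K=\frac{9k^3L}{\epsilon^3},\qquad M=\frac{\epsilon^3m}{8\gb D}.
\end{gather*}
In these two subsections we assume
\begin{equation}\label{cond}
m\ge(80k^3\gb D+\sigma^2)\,\epsilon^{-6}L,
\end{equation}
which implies $M>K>1$.

\subsection{Noise Perturbation Bounds}
We first divide time into intervals on which heights and temperature hardly change. Define the rounded height and the temperature index by
\[
\hb_a(t)=\mu_a-\epsilon\Big\lfloor\frac{\mu_a-\phi_a(N_a(t))}{\epsilon}\Big\rfloor,
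\qquad i(t)=\Big\lfloor\frac1\epsilon\log\frac{\beta_t}{\beta_1}\Big\rfloor .
\]
The function $\hb_a$ is nondecreasing, takes values in $[0,\mu_a]$, and jumps at most $1/\epsilon$ times. Moreover,
\begin{equation}\label{round}
\hb_a(t)-\epsilon<\phi_a(N_a(t))\le\hb_a(t),\qquad
\hb_a(t)<\mu_a\ \Longrightarrow\ N_a(t)\le m/\epsilon.
\end{equation}

Given a terminal time $r\le n$, a \emph{stage} is a maximal interval of $\{1,\dots,r\}$ on which $i$ and all the $\hb_a$ are constant. Since $i(n)\le L/\epsilon$, there are at most $1+k/\epsilon+L/\epsilon\le B$ stages. For a stage $I$, let $\beta_I$ be the value of $\beta_t$ in its last round, and let $N_x(I)$ count the pulls of $x$ in $I$. Then $|I|\le e^{\gamma\beta_I}$, and $(1-\epsilon)\beta_I\le\beta_t\le\beta_I$ on $I$.

A stage of index $i$ has $\beta_I\ge\beta_1\epsilon i$, and all but at most $k/\epsilon$ stages are the first with their index. Hence
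\begin{equation}\label{sum}
\sum_Ie^{-\epsilon\beta_I}\le\frac k\epsilon+1+\frac1{\beta_1\epsilon^2}\le\frac D{\epsilon^2}.
\end{equation}

For a set $U$ of rounds and an ordered edge $(x,y)$, the number of crossings and its compensator are
\[
J_{xy}(U)=\#\{t\in U:a_t=x,\ a_{t+1}=y\},\qquad
\Lambda_{xy}(U)=\sum_{t\in U:\,a_t=x}p_t(x,y).
\]

\begin{lem}\label{good}
There is an event $\Omega$ of probability at least $1-3k^2n^{-2}$ on which
\begin{align}
|h_a(t)-\hb_a(t)|&\le2\epsilon,\label{G1}\\
|J_{xy}(U)-\Lambda_{xy}(U)|&\le\epsilon\Lambda_{xy}(U)+4kL/\epsilon^2\label{G2}
\end{align}
for all arms, all edges, all $t,r\le n$, and every union $U$ of stages of $\{1,\dots,r\}$.
\end{lem}
\begin{proof}
Outside an event of probability $2kn^{-2}$, the centred sum of the first $s$ losses of each arm has modulus at most $\sigma\sqrt{6Ls}$ for every $s\le n$. Since $\sqrt s/(s+m)\le1/(2\sqrt m)$, condition (\ref{cond}) then gives $|h_a(t)-\phi_a(N_a(t))|\le\epsilon$. This proves (\ref{G1}).

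Every union of stages is obtained by choosing $r$, cutting $\{1,\dots,r\}$ at the jumps of $i$ and at no more than $k/\epsilon$ other places, and keeping some of the pieces. The sets obtainable in this way form a deterministic family of size at most $(n+1)^{1+k/\epsilon}2^B\le e^{3kL/\epsilon}$.

Fix a member $U$ of this family and an edge. Conditioning round by round gives $\EX\exp(\theta J-(e^\theta-1)\Lambda)\le1$ for every real $\theta$. Take $\theta=\pm\epsilon$ and use $e^\theta-1\le\theta+\theta^2$. By Markov's inequality, (\ref{G2}) fails with probability at most $2e^{-4kL/\epsilon}$. The union bound over the family and the edges is at most $2k^2e^{-kL/\epsilon}\le2k^2n^{-2}$.
\end{proof}

Within a stage $I$, put
\[
u_x(I)=\frac{N_x(I)}{g(x)}\,e^{\beta_I\hb_x},\qquad
c_{xy}(I)=g(x,y)\,e^{-\beta_I\max(\hb_x,\hb_y)}.
\]
The numbers $c_{xy}$ are symmetric. The occupation of the stage is Gibbs distributed for the heights $\hb$ exactly when $u$ is constant. On $\Omega$, the exponents $\beta_t(h_y(t)-h_x(t))^+$ and $\beta_I(\hb_y-\hb_x)^+$ differ by at most $5\epsilon\beta_I$ for $t\in I$. Therefore
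\begin{equation}\label{flow}
e^{-5\epsilon\beta_I}c_{xy}(I)u_x(I)\le\Lambda_{xy}(I)\le e^{5\epsilon\beta_I}c_{xy}(I)u_x(I).
\end{equation}

\subsection{Flow Balance and the Height of the Landscape}
If $u$ is far from constant, there is a cut across which every edge carries more flow outwards than inwards. We state this abstractly because it is needed again in Section 3.3.

\begin{lem}\label{gap}
Let $u\in[0,\infty)^\A$, $\kappa\ge1$, $\lambda>1$ and $\rho=(\lambda\kappa^2)^k$. Suppose that on every ordered edge
\[
c_{zz'}=c_{z'z}>0,\qquad \kappa^{-1}c_{zz'}u_z\le F_{zz'}\le\kappa c_{zz'}u_z.
\]
If two arms satisfy $u_x>\rho u_y$, then there is a set $S$ with $x\in S$ and $y\notin S$ such that $u\ge u_x/\rho$ on $S$, and $F_{z'z}\le F_{zz'}/\lambda$ on every edge with $z\in S$, $z'\notin S$.
\end{lem}
\begin{proof}
Let $\theta=\lambda\kappa^2$. The $k$ intervals $[u_x\theta^{-j},u_x\theta^{1-j})$, $1\le j\le k$, are disjoint and miss $u_x$. So one of them contains no value of $u$. For that $j$, take $S=\{z:u_z\ge u_x\theta^{1-j}\}$. Then $u_{z'}\le u_z/\theta$ across the cut, which gives the claim.
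\end{proof}

Call an ordered edge $(x,y)$ \emph{steep} in a stage $I$ if $u_x(I)>e^{D\epsilon\beta_I}u_y(I)$.

\begin{lem}\label{cut}
On $\Omega$, for every terminal time and every ordered edge $(x,y)$, the sum of $\Lambda_{xy}(I)$ over the stages in which $(x,y)$ is steep is at most $K$.
\end{lem}
\begin{proof}
In each such stage, apply Lemma \ref{gap} to (\ref{flow}) with $\kappa=e^{5\epsilon\beta_I}$ and $\lambda=e^{4\epsilon}$. This is allowed because $\gamma\beta_I\ge\log2$ implies $\rho\le e^{D\epsilon\beta_I}$. Call the resulting set $S_I$.

For an ordered edge $(z,z')$, let $U_{zz'}$ be the union of those of these stages for which $z\in S_I$ and $z'\notin S_I$. In particular $U_{xy}$ is the union of all of them. During $I$, the exits from $S_I$ exceed the entries by at most one. Summing over stages gives
\[
\sum_{(z,z')}\big[J_{zz'}(U_{zz'})-J_{z'z}(U_{zz'})\big]\le B.
\]
We have $\Lambda_{z'z}(U_{zz'})\le e^{-4\epsilon}\Lambda_{zz'}(U_{zz'})$ and $(1+\epsilon)e^{-4\epsilon}\le e^{-3\epsilon}\le1-2\epsilon$. By (\ref{G2}), each bracket is thus at least $\epsilon\Lambda_{zz'}(U_{zz'})-8kL/\epsilon^2$. It follows that $\epsilon\Lambda_{xy}(U_{xy})\le B+8k^3L/\epsilon^2\le\epsilon K$.
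\end{proof}

The next quantity combines how high an arm has risen with how long the walk stays there. With $\log^+s=\log\max(s,1)$, define
\[
v_x(I)=\hb_x+\frac1{\beta_I}\log^+\frac{N_x(I)}{g(x)M},\qquad V_x(r)=\max_Iv_x(I),
\]
where the maximum is over the stages of $\{1,\dots,r\}$. In every such stage, $0\le\hb_x\le V_x(r)$ and $u_x(I)\le Me^{\beta_IV_x(r)}$. The central step of the paper is that $V$ is almost constant on the graph.

\begin{lem}\label{level}
On $\Omega$ we have $|V_x(r)-V_y(r)|\le\eta$ for all arms $x,y$ and all $r\le n$.
\end{lem}
\begin{proof}
By connectivity, it suffices to rule out $V_x>V_y+(D+2)\epsilon$ for an edge $(x,y)$. Suppose that this inequality holds, and let the stage $I$ attain $V_x$.

\textbf{Case 1: $N_x(I)>g(x)M$.} Then $u_x(I)=Me^{\beta_IV_x}$, so $(x,y)$ is steep in $I$. For $t\in I$, (\ref{G1}) gives
\[
h_y(t)-h_x(t)\le V_y-\hb_x+4\epsilon\le V_x-\hb_x .
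\]
Hence $p_t(x,y)\ge g(x)^{-1}e^{-\beta_I(V_x-\hb_x)}=M/N_x(I)$. So $\Lambda_{xy}(I)\ge M>K$, contrary to Lemma \ref{cut}.

\textbf{Case 2: $N_x(I)\le g(x)M$.} Then $\hb_x=V_x>2\epsilon$ in $I$. The function $\phi_x$ starts at $0$ and has slope at most $1/m$. By (\ref{round}), it has already crossed the interval $(V_x-2\epsilon,V_x-\epsilon]$. So there were at least $\epsilon m-1\ge\epsilon m/2$ rounds with $a_t=x$ and $\hb_x(t)=V_x-\epsilon$.

In each of these rounds $h_x(t)\ge V_x-3\epsilon\ge V_y+2\epsilon\ge h_y(t)$, and hence $p_t(x,y)\ge1/\gb$. By Lemma \ref{cut}, at most $\gb K$ of them lie in stages where $(x,y)$ is steep. Any other stage $I'$ containing such a round satisfies
\[
N_x(I')\le\gb M\exp\big(\beta_{I'}(D\epsilon+V_y-V_x+\epsilon)\big)\le\gb Me^{-\epsilon\beta_{I'}}.
\]
With (\ref{sum}) we reach the contradiction
\[
\frac{\epsilon m}2\le\gb K+\frac{\gb MD}{\epsilon^2}\le\frac{2\gb MD}{\epsilon^2}=\frac{\epsilon m}4.\qedhere
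\]
\end{proof}

At the optimal arm, $\hb_{a^*}\le\mu^*$ and $N_{a^*}(I)\le e^{\gamma\beta_I}$ in every stage. Thus $v_{a^*}(I)\le\mu^*+(\gamma-\beta_I^{-1}\log M)^+$. Since $\beta_I\le L/\gamma$, Lemma \ref{level} shows that on $\Omega$ every arm satisfies
\begin{equation}\label{ceil}
V_a(n)\le\mu^*+\gamma'+\eta,\qquad\text{where }\gamma':=\gamma\Big(1-\frac{\log M}L\Big)^+\le\gamma.
\end{equation}
This yields finite-time bounds on the numbers of pulls.

\begin{lem}\label{finite}
On $\Omega$, every arm satisfies
\[
N_a(n)\le
\begin{cases}
\dfrac{\mu^*+\gamma+\eta}{\Delta_a-\gamma-\eta}\;m&\text{if }\Delta_a>\gamma+\eta,\\[3mm]
m/\epsilon+mL\,(n+1)^{1-(\Delta_a-\eta)/\gamma}&\text{otherwise.}
\end{cases}
\]
\end{lem}
\begin{proof}
In the first case, solve $\phi_a(N_a(n))\le\mu^*+\gamma+\eta$ for $N_a(n)$. In the second, at most $m/\epsilon$ pulls of $a$ have $\hb_a<\mu_a$, by (\ref{round}). By (\ref{ceil}), a stage with $\hb_a=\mu_a$ has $N_a(I)\le\gb Me^{\beta_n(\gamma+\eta-\Delta_a)}$. Finally, $B\gb M\le mL$.
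\end{proof}

\subsection{Regret Bound}
We now let $n\to\infty$. We first confirm the picture of Section 2.1, then bound the probability of ending at a suboptimal arm, and then compute the regret.

\begin{lem}\label{shape}
Assume (\ref{growth}). There is a deterministic sequence $\delta_n\to0$ such that, for large $n$ and with probability at least $1-3k^2n^{-2}$, both $h_a(r)$ and $\phi_a(N_a(r))$ are within $\delta_n$ of $H_a$ for all $a$ and all $n/2\le r\le n$.
\end{lem}
\begin{proof}
Fix any $\epsilon$ so small that $\eta<\Dm$. Condition (\ref{cond}) holds for large $n$. We show that $|\hb_a(r)-H_a|\le\eta+o(1)$ on $\Omega$, uniformly in $r$. By (\ref{round}) and (\ref{G1}), the lemma then follows on letting $\epsilon\to0$ slowly enough.

The upper bound follows from (\ref{ceil}) and $\hb_a\le\mu_a$. For the lower bound, Lemma \ref{finite} and (\ref{round}) show that all but $o(n)$ rounds are pulls of $a^*$ with $\hb_{a^*}=\mu^*$. Some stage of $\{1,\dots,r\}$ contains at least $n/(3B)$ such pulls. Hence
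\[
V_{a^*}(r)\ge\mu^*+\frac\gamma L\log\frac n{3B\gb M}=\mu^*+\gamma-o(1).
\]
By Lemma \ref{level}, some stage $I$ of $\{1,\dots,r\}$ has $v_a(I)\ge\mu^*+\gamma-\eta-o(1)$.

If $\hb_a(r)=\mu_a$, there is nothing to prove. Otherwise $N_a(I)\le m/\epsilon=\mathcal O(M)$. The logarithmic term of $v_a(I)$ vanishes unless $|I|>M$, and in that case $\beta_I\ge\gamma^{-1}\log M\to\infty$. So this term is $o(1)$, and $\hb_a(r)\ge\mu^*+\gamma-\eta-o(1)$.
\end{proof}

\begin{lem}\label{last}
Assume (\ref{growth}) and put $\alpha_a=\min(\Delta_a/\gamma,1)$. Every arm satisfies
\[
\PP(a_n=a)\le n^{-\alpha_a+o(1)},\qquad \EX N_a(n)\ge n^{1-\alpha_a-o(1)}.
\]
\end{lem}
\begin{proof}
In this proof let $q_x=n^{-\alpha_x}$, $c_{xy}=\min(q_x,q_y)\ge1/n$ and $\alpha=\min_{x\ne a^*}\alpha_x>0$. We write $\lesssim$ for an inequality up to a factor $n^{o(1)}$ that depends neither on the time nor on the history.

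Let $t_0=\lceil n/2\rceil$. Let $(Y_t)_{t\ge t_0}$ follow the algorithm until time $n$, or until some $|h_a(t)-H_a|$ exceeds $\delta_n$ if that is earlier. From then on, let it use the heights $H$ and the inverse temperature $\beta_n$. By Lemma \ref{shape}, $Y_t=a_t$ on $[t_0,n]$ outside an event of probability $\mathcal O(n^{-2})$. It is therefore enough to study $Y$.

Since $H_x=\mu^*+\gamma\alpha_x$, there is $\kappa=n^{o(1)}$ such that, given any history ending at $x$, the probability of moving to a neighbour $y$ is within a factor $\kappa$ of $c_{xy}/q_x$. We use Lemma \ref{gap} with this $\kappa$ and $\lambda=2$, so that $\rho=n^{o(1)}$.

\textbf{Step 1: time spent in a set.} Let $W$ be a nonempty set of arms with $a^*\notin W$. For $y\in W$, let $\mathcal R_y\le n$ be the minimum, over paths from $y$ to $W^c$, of the largest value of $1/c$ on the path. Condition on a history ending at $z\in W$. Let $\Gamma(y)$ be the expected number of rounds spent at $y$ before leaving $W$, counting the present one. It is finite because the transition probabilities are bounded below. We claim that
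\begin{equation}\label{green}
\Gamma(y)\lesssim q_y\min(\mathcal R_y,\mathcal R_z),\qquad \Gamma(z)\gtrsim q_z\mathcal R_z.
\end{equation}

Put $u_y=\Gamma(y)/q_y$, which is zero off $W$. Let $F_{yy'}$ be the expected number of moves $y\to y'$ up to and including the exit. These satisfy the hypothesis of Lemma \ref{gap}. The net flow out of a set $S\subseteq W$ is $1$ if $z\in S$ and $0$ otherwise.

A set $S$ produced by Lemma \ref{gap} lies in $W$, and its net outflow is at least half of its gross outflow, which is positive. So $S$ contains $z$, and $F\le2$ on every edge leaving $S$. It follows that
\[
u_y\le\rho u_z\ \text{ for all }y,\qquad u_y\le\max(\rho u_{y'},\,2\kappa/c_{yy'})\ \text{ on all edges}.
\]
Iterating the second inequality along an optimal simple path gives $u_y\lesssim\mathcal R_y$. Together with the first, this proves the upper bound in (\ref{green}).

For the lower bound, consider the arms reachable from $z$ along edges with $1/c<\mathcal R_z$. They form a subset of $W$ containing $z$. So some edge $(y,y')$ leaving this subset has $F_{yy'}\ge k^{-2}$. As $c_{yy'}\le1/\mathcal R_z$, we get $u_z\ge u_y/\rho\gtrsim\mathcal R_z$.

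\textbf{Step 2: induction on the set.} Suppose that $\PP(Y_t=y)\lesssim q_y$ for all $y\notin W$ and all $t\ge t_1$. Choose $x\in W$ maximizing $\tau:=q_x\mathcal R_x$, and note that $1\le\tau\le n^{1-\alpha}$. By (\ref{green}), the conditional mean of the exit time from $W$ is always $\lesssim\tau$. Apply Markov's inequality on $\mathcal O(\log n)$ successive blocks. This gives an integer $\ell\lesssim\tau$ such that, given any history, the probability of remaining in $W$ for $\ell$ more steps is at most $n^{-4}$.

Fix $t\ge t_1+\ell$, and let $Z$ be the expected number of visits to $x$ during $[t,t+\ell]$. Given $Y_t=x$, the expected number of visits to $x$ before leaving $W$ is $\gtrsim\tau$, and those after $t+\ell$ contribute $\lesssim n^{-4}\tau$. Hence $Z\gtrsim\tau\,\PP(Y_t=x)$.

On the other hand, each visit counted by $Z$ belongs to a sojourn in $W$. A sojourn covering $[t-\ell,t]$ has probability at most $n^{-4}$. Any other relevant sojourn begins with a move $y\to z$, where $y\notin W$ and $z\in W$, made at one of $2\ell$ times that are all at least $t_1$. Such a move has probability $\lesssim c_{yz}$. By (\ref{green}), the sojourn that follows has $\lesssim q_x\mathcal R_z\le q_x/c_{yz}$ expected visits to $x$. Therefore
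\[
Z\lesssim\ell n^{-4}+\ell q_x\lesssim\tau q_x .
\]
We conclude that $\PP(Y_t=x)\lesssim q_x$ for $t\ge t_1+\ell$, where $\ell=o(n)$.

The induction hypothesis is trivial for $W=\A\setminus\{a^*\}$ and $t_1=t_0$. Removing the arms one at a time, we obtain $\PP(Y_t=x)\lesssim q_x$ for all $x$ and all $t\ge t_0+o(n)$. This proves the first assertion.

\textbf{Step 3: the lower bound.} Now let $q_xu_x$ and $F_{xy}$ be the expected numbers of visits to $x$ and of moves $x\to y$ in the rounds $t_0\le t<n$. By Step 2, $u_{a^*}\ge n/4$ for large $n$. Suppose that $u_{a^*}>\rho u_a$. Lemma \ref{gap} then gives a proper subset $S\ni a^*$ on which $u\gtrsim n$. Since $c\ge1/n$, its net outflow is $\gtrsim1$. But this net outflow equals
\[
\PP(Y_{t_0}\in S)-\PP(Y_n\in S)\le\PP(Y_n\ne a^*)\lesssim n^{-\alpha}.
\]
This is impossible for large $n$. So $u_a\gtrsim n$, which is the second assertion.
\end{proof}

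\begin{thm}\label{main}
Let Assumptions (i)--(iii) hold, let $\gamma>0$ be arbitrary, and let $m$ satisfy (\ref{growth}). For any initial arm and any $a\ne a^*$, Algorithm 1 has the following properties as $n\to\infty$.
\begin{enumerate}
\item[(a)] $\PP(a_n=a)\le n^{-\min(\Delta_a/\gamma,1)+o(1)}$.
\item[(b)] If $\Delta_a>\gamma$, then $\EX N_a(n)\sim\dfrac{\mu^*+\gamma}{\Delta_a-\gamma}\,m$.
\item[(c)] If $\Delta_a\le\gamma$, then $\EX N_a(n)=n^{1-\Delta_a/\gamma+o(1)}$.
\item[(d)] If $\Delta_a<\gamma$ and $m/\log^7n\to\infty$, then
$\EX N_a(n)\sim\dfrac{g(a)}{g(a^*)}\,\dfrac{n^{1-\Delta_a/\gamma}}{1-\Delta_a/\gamma}$.
\end{enumerate}
Consequently,
\[
R_n\sim m\sum_{a\ne a^*}\frac{(\mu^*+\gamma)\Delta_a}{\Delta_a-\gamma}\quad\text{if }\gamma<\Dm,
\qquad R_n=n^{1-\Dm/\gamma+o(1)}\quad\text{if }\gamma\ge\Dm.
\]
If $\gamma>\Dm$ and $m/\log^7n\to\infty$, then
\[
R_n\sim\sum_{t=1}^n\sum_a\Delta_a\,\pi_a(t).
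\]
\end{thm}
\begin{proof}
An event of probability $\mathcal O(n^{-2})$ contributes $\mathcal O(1/n)$ to $\EX N_a(n)$ and may be ignored. Part (a) is in Lemma \ref{last}. For (b), Lemma \ref{shape} gives $\phi_a(N_a(n))=\mu^*+\gamma+o(1)$, and we invert $\phi_a$. In (c), the lower bound is in Lemma \ref{last}. The upper bound follows from Lemma \ref{finite}, since (\ref{cond}) eventually holds for each fixed $\epsilon$.

For (d), take $r=n$ and the finer resolution $\epsilon=L^{-1}(L^7/m)^{1/12}$. Then
\[
\epsilon L\to0,\qquad m\epsilon^6/L\to\infty,\qquad m/\epsilon=n^{o(1)}.
\]
So (\ref{cond}) holds for large $n$, $K/M\to0$ and $\gamma'\to\gamma$. Every factor $e^{\mathcal O(\epsilon\beta_I)}$ is now $1+o(1)$, uniformly in $I$. We work on $\Omega$.

Let $E_I$ be the sum of $\Lambda_{xy}(I)$ over the ordered edges that are steep in $I$. Lemma \ref{cut} gives $\sum_IE_I\le k^2K$. An edge that is not steep has $u_x\le(1+o(1))u_y$. By (\ref{flow}) and (\ref{ceil}), a steep edge has $u_x\le(1+o(1))E_Ie^{\beta_I(\mu^*+\gamma')}$. Following a simple path up to its first steep edge, if there is one, we obtain for any two arms
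\begin{equation}\label{equi}
u_x(I)\le(1+o(1))\big(u_y(I)+E_Ie^{\beta_I(\mu^*+\gamma')}\big).
\end{equation}
Multiply (\ref{equi}) by $e^{-\beta_I\mu_a}$. Since $\gamma'>\Delta_a$ for large $n$, the terms containing $E_I$ sum over all stages to at most $1+o(1)$ times
\[
k^2Ke^{\beta_n(\gamma'-\Delta_a)}=k^2\frac KM(n+1)^{1-\alpha_a}=o(n^{1-\alpha_a}).
\]
Also $e^{-\beta_I\Delta_a}=(1+o(1))(t+1)^{-\alpha_a}$ for $t\in I$.

First take $(x,y)=(a,a^*)$ and sum over the stages with $\hb_a=\mu_a$. Using $\hb_{a^*}\le\mu^*$ and (\ref{round}), we get
\[
\frac{N_a(n)-m/\epsilon}{g(a)}\le\frac{1+o(1)}{g(a^*)}\sum_{t\le n}(t+1)^{-\alpha_a}+o(n^{1-\alpha_a}).
\]
Next take $(x,y)=(a^*,a)$ and sum over the stages with $\hb_{a^*}=\mu^*$. Using $\hb_a\le\mu_a$, we get
\[
\frac1{g(a^*)}\sum_{t\le n:\ a_t=a^*,\ \hb_{a^*}(t)=\mu^*}(t+1)^{-\alpha_a}\le(1+o(1))\frac{N_a(n)}{g(a)}+o(n^{1-\alpha_a}).
\]
By Lemma \ref{finite} and (\ref{round}), the last sum omits only $o(n)$ rounds. Their total weight is $o(n^{1-\alpha_a})$, because the weights decrease and $\alpha_a<1$. The two inequalities prove (d).

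The regret statements follow by summing over the arms and using $\pi_a(t)\sim\frac{g(a)}{g(a^*)}t^{-\Delta_a/\gamma}$.
\end{proof}

\begin{rem}
The choice $m=\log^8n$ satisfies every hypothesis of Theorem \ref{main} and uses no knowledge of the graph, the gaps or $\sigma$. We have not optimized the exponent $7$ in (d), and we have not found the exact order of $\EX N_a(n)$ when $\Delta_a=\gamma$. As in \cite{shah}, the horizon is an input.
\end{rem}

\section{Stochastic Multi-Armed Bandit}
For the complete graph, \cite[Section 5]{shah} obtains logarithmic regret when $\gamma<\Dm$. It uses a second algorithm, which first samples every arm and then makes each move from the empirically best one. Given a lower bound on $\Dm$, Algorithm 1 has logarithmic regret on every connected graph.

\begin{thm}
Suppose that $0<\gamma\le\Dm/2$. Put $D=k(10+6\gamma)$ and
\[
m=(80k^3\gb D+\sigma^2)\Big(\frac{2k(D+2)}\gamma\Big)^6\log(n+1).
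\]
Then $R_n\le4(k-1)m+3k^2/n$ for every $n\ge2$.
\end{thm}
\begin{proof}
Condition (\ref{cond}) holds with $\epsilon=\gamma/(2k(D+2))$, for which $\eta=\gamma/2$. Every suboptimal arm has $\Delta_a-\gamma-\eta\ge\Delta_a/4$, and $\mu^*+\gamma+\eta\le1$. By Lemma \ref{finite}, $\Delta_aN_a(n)\le4m$ on $\Omega$. The complement of $\Omega$ contributes at most $3k^2/n$.
\end{proof}

The coefficient of $\log(n+1)$ is much larger than for specialized bandit algorithms. It is nevertheless polynomial in $k$, $\gb$, $\sigma$ and $1/\gamma$, and it does not depend on the barriers of the landscape. Proposition \ref{fail} shows that $m/\log n$ has to depend on the graph here.

\section*{Appendix. List of Notations}
\begin{center}
\begin{tabular}{ll}
\hline
$n,\ k,\ m$ & horizon, number of arms, prior weight\\
$\gamma,\ \beta_t,\ \pi(t)$ & cooling constant, inverse temperature, Gibbs measure\\
$h_a,\ \phi_a,\ \hb_a,\ H_a$ & actual, noiseless, rounded and limiting heights\\
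$\epsilon,\ L,\ D,\ \eta,\ B,\ K,\ M$ & resolution and constants (start of Section 3)\\
$J_{xy},\ \Lambda_{xy}$ & number of crossings and its compensator\\
$u_x,\ c_{xy}$ & normalized occupation and symmetric edge weight\\
$v_x,\ V_x$ & height corrected for occupation, and its maximum over stages\\
$\alpha_a$ & $\min(\Delta_a/\gamma,1)$\\
\hline
\end{tabular}
\end{center}

\end{document}
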